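# Exact DNN Resource Scheduling for a Fixed Number of Job Types: An Algorithm and a Dichotomy for Training-Speed Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The time needed to train a deep neural network (DNN) is a non-convex function of the numbers $w$ of workers and $p$ of parameter servers. Yu, Wu, Ji and Liu approximate the best allocation for each job separately, inside a private reservation. We ask which training-speed models allow jobs that share a resource pool to be scheduled exactly. A completion time is modeled as a maximum of posynomials over a fixed set of monomials with integer exponents. Jobs have deadlines and concave, non-increasing, piecewise-linear utilities, and all numbers are written in binary. We prove three results: i) for synchronous and asynchronous training with sequential, wait-free or priority-based communication, an optimal schedule for any number of jobs of a fixed number of types can be computed in polynomial time; ii) a further monomial $w^ap^b$ may be added to the set without losing this property if $ab(a+b)\le0$, and any other one makes two jobs NP-hard; iii) if every worker and server must be handed out, minimizing the total completion time of two synchronous jobs is already NP-hard in the sequential model. The classification in ii) extends to any fixed number of variables per job, for monomial sets that contain each variable and its reciprocal.

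## I. Introduction

DNN training occupies a growing share of computing clusters, and its duration depends strongly on how many workers and parameter servers (PSs) a job receives. Extra workers shorten the computation but congest the servers. Yu, Wu, Ji and Liu [1] describe this trade-off by an analytical model based on the layers of the network. Their SMD algorithm chooses the integers $(w,p)$ for each job by grid search and randomized rounding, and then admits jobs by solving a knapsack problem. The decomposition works because each job is charged for its whole reservation. Yet their experiments show that only 30%–50% of the reserved resources are used. It is therefore natural to pool the resources and ask: *for which speed models can the pool be allocated exactly?*

There are three difficulties. First, the congestion term $w/p$ is not convex, and the total completion time is not even quasiconvex. If two jobs each take time $w/p$, the allocations $((1,1),(9,3))$ and $((9,3),(1,1))$ both cost 4, while their midpoint costs 5. Second, when communication overlaps computation, the critical path through the layers changes with $(w,p)$, so the completion time is a maximum of many expressions. Third, having few variables does not make a non-convex integer program easy: quartic minimization is NP-hard in two integer variables [11].

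We answer the question as follows. Completion times are maxima of posynomials over a fixed set of monomials in $d$ variables per job. Jobs have deadlines and concave, non-increasing, piecewise-linear utilities.

- We identify a class of *tame* monomials, which includes all those used in [1]. For tame models and a fixed number of job types, we compute optimal admission and allocation decisions in deterministic polynomial time (Theorem 6). The numbers of jobs, layers and resource types are unrestricted. The key fact is that a tangent plane, once lowered by the time that can be saved by returning resources, lies below every allocation that an optimal schedule needs (Lemma 2).

- The class cannot be enlarged. If the set contains each variable, its reciprocal, and one monomial that is not tame, two jobs are NP-hard (Theorem 8). Thus $w^2/p$ and $1/(wp)$ may be added to the model, but $wp$ and $w/p^2$ may not. With three variables per job, $z_1^2/(z_2z_3)$ is tame and $z_1/z_2$ is not.

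- The freedom to leave resources idle is essential. With the synchronous speed function of [1], minimizing the total completion time of two jobs is polynomial under $w_1+w_2\le W$ and $p_1+p_2\le P$. It is NP-hard when these become equalities, with per-job upper limits allowed in both cases (Theorem 9).

The hardness results use large numbers written in binary. This is unavoidable, since two jobs can be handled by enumeration in pseudo-polynomial time.

Section II discusses earlier work and Section III sets up the model. Section IV gives the algorithm and its analysis, Section V proves the hardness results, and Section VI concludes.

## II. Related Work

Optimus [2] minimizes total completion time in a shared pool by a greedy heuristic. Bao *et al.* [3] give online guarantees for a simpler speed model. Wait-free and priority-based communication were introduced in [4] and [5]. With real variables, minimizing a sum of maxima of posynomials under packing constraints is a generalized geometric program [6]. The logarithmic change of variables that makes it convex does not preserve the integer lattice.

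In fixed dimension, exact integer optimization is polynomial for linear programs [7] and convex semialgebraic programs [8]. Ari and Hildebrand [9] recently added arbitrary quadratic objectives over polytopes. They too use supporting inequalities that hold only at selected integer points, which they obtain from an identity specific to quadratics. Cubics can be minimized in the plane [10]. After clearing denominators, this covers one job in the sequential model, but not a sum over jobs. Jansen, Ohnesorge and Schumacher [12] allocate among few types with a better dependence on the parameters than ours, and with multiplicities in binary. They require a discrete Jensen inequality, which $w/p$ violates in the example above.

The closest work is [1], from which ours differs in three ways: 1) its rounding guarantee for one job is a factor of at least 28, whereas our solution is optimal; 2) it represents overlap by constant coefficients, whereas we let the critical path vary with the allocation; and 3) its jobs do not share their unused resources. On the other hand, SMD allows any number of job types. Some restriction is needed for an exact algorithm, because admission alone contains the knapsack problem.

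We use three known tools: cutting planes queried only at integer points [13], [14, Theorem 9]; the parity argument of Eisenbrand and Shmonin [15], applied to convex costs in [12]; and the hardness of quadratic congruences [16], applied to integer optimization in [11]. To our knowledge, the supporting inequality, the classification and both reductions are new.

## III. System Model and Problem Formulation

### A. General Problem Formulation

There are $I$ jobs, listed individually. Job $i$ is admitted if $x_i=1$. It then receives an allocation $\mathbf z_i\in\mathbb Z_{++}^d$ and finishes in time $T_i(\mathbf z_i)$. In the PS architecture, $d=2$ and $\mathbf z_i=(w_i,p_i)$. The job consumes the resource vector $\mathbf A_i\mathbf z_i$, where $\mathbf A_i$ is non-negative and has no zero column. It has a private limit $\mathbf v_i$ and a deadline $D_i$. Its utility $\mu_i$ is the minimum of a given list of non-increasing affine functions. With cluster capacity $\mathbf C$, the problem is

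$$
\begin{aligned}
\text{Maximize }\ &\sum_i x_i\,\mu_i(T_i(\mathbf z_i))\\
\text{subject to }\ &\sum_i x_i\mathbf A_i\mathbf z_i\le\mathbf C,\\
&\mathbf A_i\mathbf z_i\le\mathbf v_i\ \text{ and }\ T_i(\mathbf z_i)\le D_i\quad\text{if }x_i=1,\\
&\mathbf z_i\in\mathbb Z_{++}^d,\quad x_i\in\{0,1\}.
\end{aligned}\tag{1}
$$

All data are rational and written in binary. Two jobs have the same *type* if their data $(T_i,\mathbf A_i,\mathbf v_i,D_i,\mu_i)$ coincide. Minimizing the total completion time of all jobs is the special case $\mu_i(T)=U-T$ with $U$ and $D_i$ large.

### B. Training Speed Modeling

We use the layer times of [1] and drop the job index. Layer $j$ has backward time $b_j$, per-sample forward time $f_j$ and size $g_j$. In synchronous training with global batch $K$ and bandwidth $B$, its forward time is $\bar f_j=Kf_j/w$ and its transfer time is $r_j=g_jw/(Bp)$. In asynchronous training with mini-batch $m$ and concurrency factor $\alpha$, these are $\bar f_j=mf_j$ and $r_j=\alpha g_jw/(Bp)$. One iteration takes time

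$$
\tau=\begin{cases}
\sum_j(b_j+2r_j+\bar f_j)&\text{(sequential)},\\[2pt]
\max_{l'\le l}\big[\sum_{j\ge l}b_j+\sum_{j\le l}r_j+r_{l'}\big]+\sum_j\bar f_j&\text{(wait-free)},\\[2pt]
\max_l\big[\sum_{j\ge l}(b_j+\bar f_j)+\sum_{j\le l}r_j\big]+\varphi&\text{(priority-based)}.
\end{cases}
$$

The slice time $\varphi$ is constant or proportional to $w/p$. The second line unrolls the recursion of [1, Lemma 1]. The third is the critical-path formula that we adopt for preemptive priorities. It unrolls [1, Lemma 2] with $e_1$ in place of the term $\max_{k<j}e_k$ printed there.

For $E$ iterations, the completion time is $E(\tau+\beta_1w+\beta_2p)$ in synchronous training, and this quantity divided by $w$ in asynchronous training. In particular, the synchronous sequential model has the form

$$T(w,p)=\theta^1w+\theta^2p+\theta^3+\theta^4\frac wp+\frac{\theta^5}{w},\tag{2}$$

as does the synchronous model with constant overlap coefficients in [1].

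### C. Generalization to Arbitrary Monomials

Write $\mathbf z^{\mathbf e}=\prod_jz_j^{e_j}$ and fix a finite set $\mathcal E\subset\mathbb Z^d\setminus\{\mathbf 0\}$. A *path function* has the form $c_0+\sum_{\mathbf e\in\mathcal E}c_{\mathbf e}\mathbf z^{\mathbf e}$ with all $c_{\mathbf e}\ge0$. An *$\mathcal E$-model* $T$ is the maximum of a given list of path functions. The constants $c_0$ may have either sign, since a common shift makes them positive. We write $\nabla T(\mathbf z)$ for the gradient of the first path function that attains the maximum at $\mathbf z$.

We call an exponent $\mathbf e$, and its monomial, **tame** if one of the following holds:

- (a) $\mathbf e$ has no positive entry;
- (b) $\mathbf e$ has exactly one positive entry, and $\sum_je_j\ge1$;
- (c) $\mathbf e$ has exactly one positive entry, has no zero entry, and $\sum_je_j=0$.

A model is tame if every exponent in $\mathcal E$ is. For $d=2$, the monomial $w^ap^b$ is tame exactly when $ab(a+b)\le0$. All six models of Section III-B use only $w$, $p$, $1/w$, $1/p$, $w/p$ and $p/w$, so they are tame.

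## IV. Solution Approach

Throughout this section, all completion times are tame. The algorithm has three steps.

*Step 1) Trimming an allocation.* For $\mathbf z\in\mathbb Z^d_{++}$, let

$$T^\downarrow(\mathbf z)=\min\{T(\mathbf y):\mathbf y\in\mathbb Z^d,\ \mathbf 1\le\mathbf y\le\mathbf z\},$$

and let $\mathbf z^\downarrow$ be a minimizer. Call $\mathbf z$ *efficient* if $T(\mathbf z)=T^\downarrow(\mathbf z)$. Replacing $\mathbf z$ by $\mathbf z^\downarrow$ in (1) preserves feasibility and does not decrease the utility. Theorem 5 below computes $\mathbf z^\downarrow$.

*Step 2) Grouping the jobs.* We divide the admitted jobs of each type into at most $2^d$ groups, whose members receive equal allocations. We try all choices of group sizes $n_\ell\ge1$. Indexing the job data by group, each choice gives a polytope

$$\Omega=\Big\{(\mathbf z_\ell)_\ell:\ \mathbf z_\ell\ge\mathbf 1,\ \ \mathbf A_\ell\mathbf z_\ell\le\mathbf v_\ell,\ \ \sum_\ell n_\ell\mathbf A_\ell\mathbf z_\ell\le\mathbf C\Big\}.$$

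*Step 3) Cutting at integer points.* For an integer point $\mathbf z=(\mathbf z_\ell)_\ell\in\Omega$, we define a cut vector $\mathbf G(\mathbf z)$.

- If $T_\ell^\downarrow(\mathbf z_\ell)>D_\ell$ for some $\ell$, call $\mathbf z$ *late*. Take the first such $\ell$, and let $\mathbf G(\mathbf z)$ equal $\nabla T_\ell(\mathbf z_\ell)$ in block $\ell$ and zero elsewhere.
- Otherwise, let $-\omega_\ell\le0$ be the slope of an affine piece of $\mu_\ell$ that is active at $T_\ell^\downarrow(\mathbf z_\ell)$. Set $\mathbf G(\mathbf z)=(n_\ell\omega_\ell\nabla T_\ell(\mathbf z_\ell))_\ell$.

Note that the gradient is taken *before* trimming, while the completion time is evaluated *after* trimming.

> **Algorithm 1: Exact scheduling for tame models.**
> 1. Record the schedule that admits no job.
> 2. For each choice of group sizes, run the procedure of Lemma 3 on $(\Omega,\mathbf G)$ to obtain a set $\mathcal Q$.
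> 3. For each $\mathbf z\in\mathcal Q$ that is not late, record the schedule $(\mathbf z_\ell^\downarrow)_\ell$.
> 4. Return the best recorded schedule.

### A. Performance Analysis

Tame models satisfy the tangent inequality of convex functions up to a positive factor, which is the same for all monomials.

**Lemma 1 (Scaled tangent inequality).** *Let $T$ be tame, let $\mathbf y,\mathbf z\in\mathbb R_{++}^d$, and put $t_j=y_j/z_j$. Let $\rho$ be the point of $[\min_jt_j,\max_jt_j]$ closest to 1. Then*

$$\nabla T(\mathbf z)^\top(\mathbf y-\mathbf z)\le\rho\,\big(T(\mathbf y)-T(\mathbf z)\big).\tag{3}$$

*Proof.* Exponents of kinds (a) and (b), including $\mathbf 0$, satisfy the classical inequality

$$\mathbf t^{\mathbf e}\ge1+\mathbf e^\top(\mathbf t-\mathbf 1).\tag{4}$$

For (a), use $\exp(u)\ge1+u$ and $\ln t_j\le t_j-1$. For (b), say $e_1>0$, and take the following $e_1$ numbers: $\mathbf t^{\mathbf e}$ once, each $t_j$ with $j\ge2$ repeated $|e_j|$ times, and 1 repeated $\sum_je_j-1$ times. Their geometric mean is $t_1$, so the AM–GM inequality gives (4).

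For a tame $\mathbf e\neq\mathbf 0$, consider the affine function

$$\Phi(\lambda)=\lambda(\mathbf t^{\mathbf e}-1)-\mathbf e^\top(\mathbf t-\mathbf 1).$$

Let $\mathbf e^{+j}$ be $\mathbf e$ with its $j$th entry increased by one. Inequality (4) for $\mathbf e$ says that $\Phi(1)\ge0$. For $\mathbf e^{+j}$ it says that $\Phi(t_j)\ge0$.

If $\mathbf e$ is of kind (a), choose $j$ with $e_j<0$. If it is of kind (b), choose $j$ with $e_j>0$. Then $\mathbf e^{+j}$ is of the same kind, so $\Phi$ is non-negative at 1 and at $t_j$. The point $\rho$ lies between these two. If $\mathbf e$ is of kind (c), every $\mathbf e^{+j}$ is of kind (b), so $\Phi\ge0$ on $[\min_jt_j,\max_jt_j]$.

Hence $\Phi(\rho)\ge0$ in all cases. Multiplying by $c_{\mathbf e}\mathbf z^{\mathbf e}$ and summing gives (3) for every path function. Apply this to the one that defines $\nabla T(\mathbf z)$. It equals $T$ at $\mathbf z$ and is at most $T$ at $\mathbf y$. ∎

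Inequality (3) cannot usefully be summed over jobs, because each job has its own $\rho$. The next lemma removes this factor.

**Lemma 2 (Supporting inequality).** *Let $T$ be tame. For every $\mathbf z\in\mathbb Z_{++}^d$ and every efficient $\mathbf y\in\mathbb Z_{++}^d$,*

$$T(\mathbf y)\ge T^\downarrow(\mathbf z)+\nabla T(\mathbf z)^\top(\mathbf y-\mathbf z).\tag{5}$$

*Proof.* By (3), it suffices to show that $\rho(T(\mathbf y)-T(\mathbf z))\le T(\mathbf y)-T^\downarrow(\mathbf z)$. For $\rho=1$, this follows from $T^\downarrow(\mathbf z)\le T(\mathbf z)$.

If $\rho>1$, then $\mathbf z\le\mathbf y$, so efficiency gives $T(\mathbf y)\le T(\mathbf z)$. Therefore

$$\rho(T(\mathbf y)-T(\mathbf z))\le T(\mathbf y)-T(\mathbf z)\le T(\mathbf y)-T^\downarrow(\mathbf z).$$

If $\rho<1$, then $\mathbf y\le\mathbf z$, so $T(\mathbf y)\ge T^\downarrow(\mathbf z)$. Therefore

$$\rho(T(\mathbf y)-T(\mathbf z))\le\rho(T(\mathbf y)-T^\downarrow(\mathbf z))\le T(\mathbf y)-T^\downarrow(\mathbf z).\qquad∎$$

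The next lemma is a form of the method in [13], [14]. We include a proof to make clear that it needs no convexity assumption on $\mathbf G$.

**Lemma 3 (Integer queries).** *Fix $n$. Let $\Omega\subset\mathbb R^n$ be a rational polytope, and let $\mathbf G:\Omega\cap\mathbb Z^n\to\mathbb Q^n$ be computable in polynomial time. In polynomial time one can find $\mathcal Q\subseteq\Omega\cap\mathbb Z^n$ such that every $\mathbf y\in\Omega\cap\mathbb Z^n$ satisfies $\mathbf G(\mathbf z)^\top(\mathbf y-\mathbf z)\ge0$ for some $\mathbf z\in\mathcal Q$.*

*Proof.* The lattice width of a polytope is the least length of its image under a non-zero integer linear form. We use two standard facts. A convex body of lattice width greater than a constant $\gamma_n$ contains an integer point [17]. A closed half-space containing the centroid of a convex body contains at least a third of its volume [18]. In fixed dimension, vertices and centroids are computable in polynomial time. By [7], so are the lattice width, a form attaining it, and an integer point if one exists.

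We use induction on $n$, the case $n=0$ being trivial. Maintain a polytope $\Omega'\subseteq\Omega$ containing all integer points not yet covered by $\mathcal Q$. Start with $\Omega'=\Omega$, and stop if it becomes empty. If its lattice width is at most $2\gamma_n$, its integer points lie on at most $2\gamma_n+1$ lattice hyperplanes. Parametrize the integer points of each by $\mathbb Z^{n-1}$, pull $\mathbf G$ back, and finish by induction.

Otherwise, let $\mathbf c$ be the centroid of $\Omega'$. Find an integer point $\mathbf z\in(\mathbf c+\Omega')/2$ and add it to $\mathcal Q$. Scale $\mathbf G(\mathbf z)$ to be integral, and add the constraint $\mathbf G(\mathbf z)^\top(\mathbf y-\mathbf z)\le-1$ to $\Omega'$. Before the cut, $\Omega'$ contains the body $\mathbf z+(\Omega'-\mathbf c)/2$, whose centroid is $\mathbf z$. The cut therefore removes at least a fraction $2^{-n}/3$ of the volume.

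While the width exceeds $2\gamma_n$, every translate of $\Omega'$ contains an integer point, so $\Omega'$ has volume at least 1. Hence there are polynomially many rounds. Each cut is computed at an integer point of $\Omega$ and has polynomial size. The recursion has bounded depth and branching. ∎

**Lemma 4 (Few distinct allocations).** *For tame models, Problem (1) has an optimal solution in which all admitted jobs have efficient allocations, and each type uses at most $2^d$ distinct allocations.*

*Proof.* Choose an optimal solution minimizing $\sum_ix_i\|\mathbf z_i\|_2^2$. Its allocations are efficient, since otherwise trimming would reduce this sum.

Suppose that two admitted jobs of one type have allocations $\mathbf y\ne\mathbf y'$ that are congruent modulo 2. Let $\mathbf z=(\mathbf y+\mathbf y')/2$. Adding (5) for $\mathbf y$ and $\mathbf y'$ gives $2T^\downarrow(\mathbf z)\le T(\mathbf y)+T(\mathbf y')$. Give both jobs the allocation $\mathbf z^\downarrow$. All resource limits and deadlines still hold. The utility does not decrease, because $\mu$ is concave and non-increasing. The sum of squares strictly decreases, which is a contradiction. So each type has at most one allocation in each parity class. ∎

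**Theorem 5 (One job).** *Fix $d$ and a finite set $\mathcal E$ of tame exponents. Any $\mathcal E$-model $T$ can be minimized exactly over the integer points of a rational polytope in $\mathbb R^d_{++}$ in polynomial time.*

*Proof.* Apply Lemma 3 with $\mathbf G=\nabla T$. By (3), the inequality $\nabla T(\mathbf z)^\top(\mathbf y-\mathbf z)\ge0$ implies $T(\mathbf y)\ge T(\mathbf z)$. So the best point of $\mathcal Q$ is optimal. ∎

This implements Step 1. It also solves the inner subproblem of [1] exactly for every non-increasing utility, concave or not.

**Theorem 6 (Exact scheduling).** *Fix $d$, a finite set $\mathcal E$ of tame exponents, and $k$. Algorithm 1 solves Problem (1) exactly in polynomial time on instances with $\mathcal E$-models and at most $k$ job types.*

*Proof.* There are at most $(I+1)^{k2^d}$ choices of group sizes. Each polytope $\Omega$ has dimension at most $dk2^d$, and $\mathbf G$ is computable in polynomial time by Theorem 5. Lemma 3 then gives the running time. Every recorded schedule is feasible.

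Take the optimal solution of Lemma 4. If it admits no job, it is recorded. Otherwise it is an integer point $\mathbf y\in\Omega$ for some choice of group sizes, and some $\mathbf z\in\mathcal Q$ satisfies $\mathbf G(\mathbf z)^\top(\mathbf y-\mathbf z)\ge0$.

If $\mathbf z$ were late, (5) would give $T_\ell(\mathbf y_\ell)\ge T_\ell^\downarrow(\mathbf z_\ell)>D_\ell$ for the selected group $\ell$. This is impossible, so $(\mathbf z_\ell^\downarrow)_\ell$ is recorded. By the choice of $\omega_\ell$ and by (5),

$$
\begin{aligned}
\sum_\ell n_\ell\mu_\ell(T_\ell(\mathbf y_\ell))
&\le\sum_\ell n_\ell\Big[\mu_\ell(T_\ell^\downarrow(\mathbf z_\ell))-\omega_\ell\big(T_\ell(\mathbf y_\ell)-T_\ell^\downarrow(\mathbf z_\ell)\big)\Big]\\
&\le\sum_\ell n_\ell\mu_\ell(T_\ell^\downarrow(\mathbf z_\ell))-\mathbf G(\mathbf z)^\top(\mathbf y-\mathbf z).
\end{aligned}
$$

Hence the recorded schedule is optimal. ∎

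## V. Hardness Results

The algorithm uses both tameness and the right to return resources. We now show that neither can be dropped. Both reductions start from the following NP-complete problem [16].

**Quadratic Congruences.** Given integers $0\le h<q$ and $L\ge1$, is there $t\in\{1,\dots,L\}$ with $t^2\equiv h\pmod q$?

### A. Monomials That Are Not Tame

**Lemma 7 (A concave improving direction).** *Suppose that $\mathbf e$ is not tame. After renumbering the coordinates, there are $\mathbf a\in\mathbb Z_{++}^d$ and $\boldsymbol\sigma\in\{\pm1\}^d$ with $\sigma_1=1$ such that $\psi(s)=(\mathbf a+s\boldsymbol\sigma)^{\mathbf e}$ satisfies $\psi'(0)<0$ and $\psi''(0)<0$.*

*Proof.* Let $R(\mathbf u)=(\mathbf e^\top\mathbf u)^2-\sum_je_ju_j^2$. We first find a vector $\mathbf u$ with a positive entry such that $\mathbf e^\top\mathbf u<0$ and $R(\mathbf u)<0$. We may assume $e_1>0$. Up to renumbering, there are three cases.

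1. *Also $e_2>0$.* The vector $\mathbf u=(1/e_1,-1/e_2,0,\dots,0)$ has $\mathbf e^\top\mathbf u=0$ and $R(\mathbf u)=-1/e_1-1/e_2$. Decrease $u_1$ slightly.
2. *Only $e_1$ is positive, and $c=-\sum_{j\ge2}e_j>e_1$.* The vector $\mathbf u=(c,e_1,\dots,e_1)$ has $\mathbf e^\top\mathbf u=0$ and $R(\mathbf u)=e_1c(e_1-c)<0$. Decrease $u_1$ slightly.
3. *Only $e_1$ is positive, $\sum_je_j=0$, and $e_d=0$.* The vector $\mathbf u=(-1-1/e_1,-1,\dots,-1,1)$ has $\mathbf e^\top\mathbf u=-1$ and $R(\mathbf u)=-1-1/e_1$.

The conditions are open, so we may take all $u_j$ rational and non-zero. Renumber so that $u_1>0$. Put $\sigma_j=\operatorname{sign}u_j$ and $a_j=\lambda/|u_j|$, where $\lambda>0$ clears denominators. Then $\psi'(0)=\psi(0)\mathbf e^\top\mathbf u/\lambda$ and $\psi''(0)=\psi(0)R(\mathbf u)/\lambda^2$. ∎

**Theorem 8 (Dichotomy).** *Fix $d$ and a finite set $\mathcal E$ containing the exponents of $z_j$ and $1/z_j$ for every $j$. If all its exponents are tame, Problem (1) for $\mathcal E$-models is polynomial for every fixed number of job types. Otherwise, minimizing the total completion time of two jobs is NP-hard.*

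*Proof.* The first claim is Theorem 6. For the second, let $\mathbf e\in\mathcal E$ not be tame, which forces $d\ge2$. Take $\mathbf a,\boldsymbol\sigma,\psi$ from Lemma 7, and an instance $(h,q,L)$.

*Penalties.* Choose a base point $\mathbf o\in\mathbb Z^d_{++}$ and write $\mathbf s=\mathbf z-\mathbf o$. Then

$$\frac{o_j^2}{z_j}-o_j=-s_j+\frac{s_j^2}{z_j},\qquad o_j\Big(\frac{o_j^2}{z_j}+z_j-2o_j\Big)=s_j^2-\frac{s_j^3}{z_j}.$$

Let $H(\mathbf s)$ be a constant plus a non-negative combination of the terms $s_j$, $-s_j$ and $s_j^2$. Let $\|H\|$ be the sum of the coefficients in that combination. Replacing $-s_j$ and $s_j^2$ by the left-hand sides above gives a path function $\hat H$ with two properties:

- If $H$ is affine, then $\hat H\ge H$ for all $\mathbf z>\mathbf 0$.
- If $\|\mathbf s\|_\infty\le L^2\le\frac12\min_jo_j$, then $|\hat H-H|\le2\|H\|L^6/\min_jo_j$.

Consider a system of such inequalities $H\le0$ with integer coefficients, whose affine members imply $\|\mathbf s\|_\infty\le L^2$. Assume $\min_jo_j\ge8\|H\|L^6$ for every member. By the two properties, the penalty

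$$\Gamma(\mathbf z)=\max\Big\{0,\ \max_H\big(\hat H(\mathbf z)-\tfrac12\big)\Big\}$$

vanishes on the integer solutions of the system. It is at least $1/4$ at all other points of $\mathbb Z^d_{++}$.

*Job 1.* Let $X=cL^6$, where $c\ge16$ is an integer depending only on $\mathbf e$. Use the base point $X\mathbf a$ and the system $1\le s_1\le L$, $\mathbf s=s_1\boldsymbol\sigma$, with penalty $\Gamma_1$. Set

$$T_1(\mathbf z)=\frac{2X^{2-\sum_je_j}}{|\psi''(0)|}\,\mathbf z^{\mathbf e}+M\Gamma_1(\mathbf z),$$

with $M$ chosen below. The penalty vanishes exactly at the integer points $X\mathbf a+t\boldsymbol\sigma$ with $1\le t\le L$. There, Taylor's theorem gives

$$T_1=\frac{2X^2}{|\psi''(0)|}\,\psi(t/X)=V-St-t^2+O(L^3/X),$$

where $V=2X^2\psi(0)/|\psi''(0)|$ and $S=2X|\psi'(0)|/|\psi''(0)|$. Take $c$ large enough that the error is at most $1/8$.

*Job 2.* Let $Z=\lceil16(S+q+1)L^6\rceil$. Use the base point $Z\mathbf 1$, and write $t'=-s_1$ and $y=s_2$. Let $\Gamma_2$ be the penalty of the system

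$$1\le t'\le L,\qquad0\le y\le L^2,\qquad s_j=0\ \ (j\ge3),\qquad t'^2\le qy+h.$$

Put $H_0=St'+qy+h$ and $T_2=\hat H_0+M\Gamma_2$. Where the penalty vanishes, $|T_2-H_0|\le1/8$. Both $T_1$ and $T_2$ are $\mathcal E$-models.

*Coupling.* Each coordinate uses its own resource. The first resource has capacity $Xa_1+Z$. All other capacities and private limits equal $2(X\max_ja_j+Z)$, so they exclude no allocation with zero penalties. Since $\hat H_0\ge-(S+q)Z$ everywhere, the choice $M=4(V+1+(S+q)Z)$ gives $T_1+T_2\ge V+1$ whenever a penalty is positive.

When both penalties vanish, the first resource constraint reads $t\le t'$, and

$$\big|\,T_1+T_2-V-S(t'-t)-(qy+h-t^2)\,\big|\le\tfrac14.$$

Here $S(t'-t)\ge0$, and $qy+h-t^2$ is a non-negative integer. If the congruence has a solution $t$, then $t'=t$ and $y=(t^2-h)/q$ give a total of at most $V+1/4$. If it has none, every total is at least $V+3/4$. All numbers in the construction have polynomial length. ∎

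Theorem 8 classifies sets of monomials. Its penalty functions need not arise from the layers of an actual network. The next result uses only the speed function (2).

### B. Clusters That May Not Leave Resources Idle

**Theorem 9 (Full allocation).** *Let $T_1$ and $T_2$ have the form (2) with non-negative rational coefficients. It is NP-hard to minimize $T_1(w_1,p_1)+T_2(w_2,p_2)$ over positive integers subject to $w_1+w_2=W$, $p_1+p_2=P$, and an upper limit on each variable.*

*Proof.* We choose two jobs whose total time is almost constant along a parabola and grows away from it. Let

$$F(\xi,s)=\frac{1500\,\xi^2}{15+\xi}+\frac{4\xi^2}{1-\xi}+\frac{507\,s(5s-13\xi)}{39+s}+\frac{39\,s(s-\xi)}{1-s}.$$

*Local expansion.* Put $\nu=\xi-s$, $\kappa=8/39$ and $r=\max\{|\xi|,|s|\}$, and assume $r\le1/2$. The Taylor terms of $F$ of degrees two, three and four are

$$
\begin{aligned}
F_2&=104\nu^2,\\
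F_3&=-\tfrac83\xi^3-\tfrac{104}3\xi s^2+\tfrac{112}3s^3=-\tfrac{128}3s^2\nu-8s\nu^2-\tfrac83\nu^3,\\
F_4&=\tfrac{40}9\xi^4+\tfrac1{117}s^3(5s-13\xi)+39s^3(s-\xi)=\tfrac{512}{117}s^4+\nu\cdot(\text{a cubic form}).
\end{aligned}
$$

We have $208\kappa=128/3$ and $104\kappa^2=512/117$. Using $|s^2\nu|\le s^4+\nu^2$ for the remaining terms, we get

$$F=104(\nu-\kappa s^2)^2+O\big(r(\nu^2+s^4)\big).$$

All implied constants in this proof are absolute. For $\epsilon\ge0$, define

$$\tilde F=F+208\epsilon\Big(\nu-\frac{\kappa\xi^2}{1-\xi}\Big)+104\epsilon^2.$$

Since $\xi^2/(1-\xi)=s^2+O(r(|\nu|+s^2))$, it follows that

$$\tilde F=104(\nu-\kappa s^2+\epsilon)^2+O\big(r(\nu^2+s^4+\epsilon^2)\big).\tag{6}$$

*Encoding the congruence.* For a large absolute integer constant $c$, let

$$Y=8cqL(L^4+q^2),\qquad X=\frac{Y^2}{\kappa q},\qquad\epsilon=\frac{\kappa h}{Y^2}.$$

Then $X/Y$ is an integer. Take $W=16X$ and $P=40Y$, and parametrize the two equalities by

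$$w_1=X(15+\xi),\quad w_2=X(1-\xi),\quad p_1=Y(39+s),\quad p_2=Y(1-s).$$

The allocation is integral exactly when $t=Ys$ and $y=X\nu$ are integers. Impose the limits

$$w_1\le15X+2LX/Y,\quad w_2\le X,\quad p_1\le39Y+L,\quad p_2\le Y-1.$$

They say that $1\le t\le L$ and $0\le\xi\le2L/Y$. In particular, $r\le2L/Y$ and all four variables are positive.

Let $\Theta=qy+h-t^2$, so that $\nu-\kappa s^2+\epsilon=\kappa\Theta/Y^2$. Multiply (6) by $\Lambda=Y^4/(104\kappa^2)$ and use $|qy|\le|\Theta|+L^2+q$. This gives

$$\Lambda\tilde F=\Theta^2+O\Big(\frac LY\,(\Theta^2+L^4+q^2)\Big).$$

For large $c$, the error is at most $(\Theta^2+1)/8$. Thus $\Lambda\tilde F\le1/8$ if $\Theta=0$, and $\Lambda\tilde F\ge3/4$ otherwise.

A feasible point with $\Theta=0$ solves the congruence. Conversely, given a solution $t$, put $y=(t^2-h)/q\ge0$. Then $\xi=t/Y+\kappa(t^2-h)/Y^2$ lies in $[0,2L/Y]$, so this point is feasible and has $\Theta=0$.

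*Realizing the objective.* Polynomial division gives

$$\tilde F=\frac{337500}{15+\xi}+\frac{4-208\kappa\epsilon}{1-\xi}+507^2\,\frac{15+\xi}{39+s}+39\,\frac{1-\xi}{1-s}+(\text{affine in }\xi,s).$$

The four fractions are positive multiples of $1/w_1$, $1/w_2$, $w_1/p_1$ and $w_2/p_2$. Write the affine part as $aw_1+bp_1$ plus a constant. Adding the constant $|a|(w_1+w_2)+|b|(p_1+p_2)$ makes all linear coefficients non-negative. Hence, on the feasible set, $\Lambda\tilde F$ differs by a known constant from a sum $T_1+T_2$ of the form (2). All numbers have polynomial length. ∎

With inequalities in place of the two equalities, the same instances are solved in polynomial time by Theorem 6.

## VI. Conclusions

For a fixed number of job types with concave, non-increasing, piecewise-linear utilities, the layered speed models of PS training admit exact polynomial-time scheduling of a shared pool. Among fixed monomial sets containing every variable and its reciprocal, this holds precisely for the tame ones, unless P = NP. Yu *et al.* observed that good allocations leave resources unused. Theorems 6 and 9 show that permission to do so also separates a polynomial problem from an NP-hard one.

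The degree of our running-time bound grows quickly with the number of types, and we have not implemented the algorithm. It remains open whether the problem is fixed-parameter tractable in that number. We also leave open the classification for a single job, and for jobs with only one path function.

## References

[1] M. Yu, C. Wu, B. Ji, and J. Liu, "A sum-of-ratios multi-dimensional-knapsack decomposition for DNN resource scheduling," *IEEE INFOCOM*, 2021; arXiv:2105.13855.

[2] Y. Peng, Y. Bao, Y. Chen, C. Wu, and C. Guo, "Optimus: An efficient dynamic resource scheduler for deep learning clusters," *EuroSys*, 2018.

[3] Y. Bao, Y. Peng, C. Wu, and Z. Li, "Online job scheduling in distributed machine learning clusters," *IEEE INFOCOM*, 2018.

[4] H. Zhang *et al.*, "Poseidon: An efficient communication architecture for distributed deep learning on GPU clusters," *USENIX ATC*, 2017.

[5] A. Jayarajan *et al.*, "Priority-based parameter propagation for distributed DNN training," *SysML*, 2019.

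[6] S. Boyd, S.-J. Kim, L. Vandenberghe, and A. Hassibi, "A tutorial on geometric programming," *Optim. Eng.*, vol. 8, 2007.

[7] H. W. Lenstra, Jr., "Integer programming with a fixed number of variables," *Math. Oper. Res.*, vol. 8, 1983.

[8] L. Khachiyan and L. Porkolab, "Integer optimization on convex semialgebraic sets," *Discrete Comput. Geom.*, vol. 23, 2000.

[9] C. Ari and R. Hildebrand, "Bounded integer quadratic programming via symmetric displacement covers," arXiv:2609.17889, 2026.

[10] A. Del Pia, R. Hildebrand, R. Weismantel, and K. Zemmer, "Minimizing cubic and homogeneous polynomials over integers in the plane," *Math. Oper. Res.*, vol. 41, 2016.

[11] J. A. De Loera, R. Hemmecke, M. Köppe, and R. Weismantel, "Integer polynomial optimization in fixed dimension," *Math. Oper. Res.*, vol. 31, 2006.

[12] K. Jansen, F. Ohnesorge, and B. Schumacher, "A constructive FPT algorithm for integer cone optimization with convex costs," arXiv:2609.31328, 2026.

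[13] T. Oertel, C. Wagner, and R. Weismantel, "Integer convex minimization by mixed integer linear optimization," *Oper. Res. Lett.*, vol. 42, 2014.

[14] R. Hildebrand and A. Göß, "Complexity of integer programming in reverse convex sets via boundary hyperplane cover," arXiv:2409.05308.

[15] F. Eisenbrand and G. Shmonin, "Carathéodory bounds for integer cones," *Oper. Res. Lett.*, vol. 34, 2006.

[16] K. Manders and L. Adleman, "NP-complete decision problems for binary quadratics," *J. Comput. Syst. Sci.*, vol. 16, 1978.

[17] R. Kannan and L. Lovász, "Covering minima and lattice-point-free convex bodies," *Ann. of Math.*, vol. 128, 1988.

[18] B. Grünbaum, "Partitions of mass-distributions and of convex bodies by hyperplanes," *Pacific J. Math.*, vol. 10, 1960.
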